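# A Short Convergence Proof for Fully-Corrective Frank-Wolfe on Measure Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Yu, Henderson and Pasupathy on the convergence of the fully-corrective Frank-Wolfe (fc-FW) algorithm over measures when new atoms are not chosen optimally. Our proof rests on one observation: if a measure relaxes exponentially toward a point mass, the derivative of the objective along the path is exactly the influence function at that point. The theorem then follows from one integration and one telescoping sum. No von Mises derivative, quadratic upper bound in general directions, step-size truncation or case distinction is needed. The complexity bound holds from the first iteration with the constant originally announced, which the authors' revised version weakens by a factor of $\sqrt2$. We also show that this constant is optimal. An absolute summability clause in the original statement is false. We prove the square-summability that replaces it in the revised version, and show that nothing stronger holds.

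## 1. INTRODUCTION.

Survival after an out-of-hospital cardiac arrest (OHCA) depends on how soon help arrives, and many cities alert nearby volunteers as well as an ambulance. Van den Berg et al. [11] model these volunteers as a Poisson point process. Deciding where they should ideally be found then becomes an optimization problem whose variable is a measure.

Yu, Henderson and Pasupathy [14] solve this problem without discretization, using a fully-corrective Frank-Wolfe (fc-FW) algorithm. Each iteration adds an atom and re-optimizes all weights. The ideal atom minimizes the influence function, but that function is generally nonconvex. Their convergence theorem [14, Theorem 2] therefore asks only that the influence function be non-positive at the chosen atom.

The smoothness hypothesis of that theorem concerns only directions that point toward Dirac measures. Its proof nevertheless passes through an inequality for all directions, and then handles a constraint on the step size. Can the theorem be read off from its hypothesis directly? We show that it can, once the segment toward the new atom is suitably parametrized.

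### 1.1. Problem Setup

Let $\mathcal X\subset\mathbb R^2$ be compact and convex with more than one point. Let $\mathcal M=\mathcal M^+(\mathcal X,b)$ be the set of non-negative Borel measures on $\mathcal X$ with total mass $b>0$. Given $J:\mathcal M\to\mathbb R$, the problem is

$$
\text{minimize } J(\mu)\quad\text{subject to } \mu\in\mathcal M, \tag{$P$}
$$

and $J^*$ denotes the infimum. In the OHCA application,

$$
J(\mu)=\beta(0)+\int\eta(\mathrm dy)\int_0^\infty e^{-\mu(B(y,t))}\,\mathrm d\beta(t). \tag{1}
$$

Here $\eta$ is the law of the incident location, and $B(y,t)$ is the closed ball in $\mathcal X$ with center $y$ and radius $t$. The continuous increasing function $\beta:[0,\infty)\to[0,1]$ gives the probability of death for each response time. The convergence theorem itself concerns a general $J$.

### 1.2. Summary and Contribution

(a) We give a short proof of the convergence theorem for fc-FW. It consists of Lemma 1 and Theorem 1, and uses no result from the Frank-Wolfe literature.

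(b) The theorem exists in two forms. The original [14] has the factor $2LR^2/b$ in its complexity bound, and the revised version [15] has $4LR^2/b$. Both give the bound only from some index $k_0$ onward. We obtain the smaller factor for every $n\ge1$, under a weaker differentiability assumption.

(c) The original also asserts that the selected influence values are absolutely summable. Its proof does not address this clause, and [15] asserts square-summability instead. The original clause is false, even for convex $J$ and globally optimal atoms (Example 1). We prove every other assertion of both versions. A converse (Theorem 2) shows that neither square-summability nor the constant can be improved.

### 1.3. Paper Organization

Section 2 discusses earlier proofs, and Section 3 fixes definitions. Section 4 proves the convergence theorem. Section 5 shows that it is sharp, and Section 6 concludes. The appendices concern only the examples and the converse.

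## 2. Literature on Frank-Wolfe Convergence.

The Frank-Wolfe method originates in [3] and its fully-corrective variant in [4]. Moving a measure toward a point mass is classical in experimental design [12]. The influence-function framework used here comes from [13].

The closest proofs are those in [14, 15], which have the same pattern as Lacoste-Julien's analysis [8] of nonconvex problems. They start from a quadratic upper bound

$$
J(\nu)\le J(\mu)+J'_\mu(\nu-\mu)+\kappa\,\|\nu-\mu\|^2,\qquad \mu,\nu\in\mathcal M. \tag{2}
$$

To derive (2) from smoothness of the influence function, one represents the von Mises derivative $J'_\mu$ as an integral of that function and estimates the integral against a signed measure. The bound is then minimized over step sizes in $[0,1]$, which produces two cases. Finally, the truncated decrements are summed, and the truncation is removed beyond an index $k_0$. The original takes $\kappa=L/(2b)$, for which (2) can fail (Example 2). The revision takes $\kappa=L/b$.

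In Euclidean space there are two known ways to avoid the cases, and both retain the quadratic bound. One can fix the horizon and use a constant step size, as in Pokutta [10, Theorem 4.7]. One can also enlarge the curvature constant until it dominates a gradient bound, as in Hu [5, Theorem 6].

Our ingredients have familiar sources. Integrating a Lipschitz bound on a derivative and telescoping the resulting decrease is the standard analysis of gradient descent [9, Section 1.2]. Our path is the continuous-time Frank-Wolfe flow [6, 1], run at constant rate with its target held fixed. What we add is the observation that along this path the smoothness hypothesis of [14] is already the required derivative bound. This removes both (2) and the step-size constraint.

## 3. PRELIMINARIES.

The notions below follow [14, Section 3].

### 3.1. Definitions.

Write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$, with the supremum over Borel sets. The diameter $R$ of $\mathcal M$ in this distance is $b$, attained by point masses at two distinct points. The constant $LR^2/b$ of [14] therefore equals $Lb$.

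**Definition 1 (Influence Function).** The influence function of $J$ at $\mu\in\mathcal M$ is

$$
h_\mu(x):=\lim_{t\to0^+}\frac{J(\mu+t(b\delta_x-\mu))-J(\mu)}{t},\qquad x\in\mathcal X. \tag{3}
$$

**Definition 2 ($L$-Smooth).** For $L>0$, we call $J$ *$L$-smooth* if the limits (3) exist, are finite, and satisfy

$$
|h_\mu(x)-h_\nu(x)|\le L\|\mu-\nu\|\qquad\text{for all }\mu,\nu\in\mathcal M,\ x\in\mathcal X. \tag{4}
$$

**Definition 3 (Regularity along Segments).** We call $J$ *continuous on segments* if $t\mapsto J(\mu+t(\nu-\mu))$ is continuous on $[0,1]$ for all $\mu,\nu\in\mathcal M$. We call $J$ *von Mises differentiable* if each such map has a finite right derivative at $0$ of the form $J'_\mu(\nu-\mu)=\int\phi_\mu\,\mathrm d(\nu-\mu)$, where $\phi_\mu$ does not depend on $\nu$.

Von Mises differentiability is part of the setting of [14, Section 3.2] and is an explicit hypothesis of [15, Theorem 2]. It implies continuity on segments, since at each point of a segment the one-sided derivatives toward both endpoints are finite. We assume only this weaker property.

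We also use a fact from calculus: *a continuous function $f$ on an interval whose right derivative is everywhere non-positive is non-increasing.* (Otherwise, for some $p<q$ and $\epsilon>0$, the function $f(s)-\epsilon s$ is larger at $q$ than at $p$. At the last point of $[p,q]$ where it takes its value at $p$, its right derivative is non-negative, a contradiction.)

### 3.2. The Fully-Corrective Method

**Algorithm 1 (fc-FW).** Start from $\mu_0\in\mathcal M$, with $A_0=\emptyset$ or $A_0=\{\mu_0\}$. For $k=0,1,2,\dots$:

1. Select a point $x_k\in\mathcal X$.
2. Set $A_{k+1}=A_k\cup\{b\delta_{x_k}\}$.
3. Let $\mu_{k+1}$ be a minimizer of $J$ over $\operatorname{conv}(A_{k+1})$.

The point $x_k$ is written $x^*(\mu_k)$ in [14], and it need not minimize $h_{\mu_k}$. We put

$$
g_k:=-h_{\mu_k}(x_k).
$$

## 4. CONVERGENCE OF fc-FW.

**Lemma 1 (Decrease toward a Point Mass).** *Let $J$ be $L$-smooth and continuous on segments. If $g:=-h_\mu(x)\ge0$, then some $\nu$ on the segment from $\mu$ to $b\delta_x$ satisfies*

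$$
J(\nu)\le J(\mu)-\frac{g^2}{2Lb}.
$$

*Proof.* For every $s\ge0$, the measure

$$
\nu_s:=e^{-s}\mu+(1-e^{-s})\,b\delta_x
$$

lies on the segment, and $\|\nu_s-\mu\|\le b(1-e^{-s})\le bs$. Moreover,

$$
\nu_{s+u}=\nu_s+(1-e^{-u})(b\delta_x-\nu_s),\qquad u\ge 0.
$$

Since $(1-e^{-u})/u\to1$ as $u\to0^+$, (3) and then (4) give

$$
\frac{\mathrm d^+}{\mathrm ds}J(\nu_s)=h_{\nu_s}(x)\le-g+Lbs.
$$

Hence the continuous function $J(\nu_s)+gs-Lbs^2/2$ is non-increasing. Compare its values at $s=0$ and $s=g/(Lb)$. ∎

**Theorem 1 (Convergence of fc-FW).** *Let $J$ be $L$-smooth and continuous on segments, with $J^*>-\infty$. Suppose that $h_{\mu_k}(x_k)\le0$ for all $k\ge1$ in Algorithm 1. Then $\{J(\mu_k)\}_{k\ge1}$ is non-increasing and convergent, and*

$$
\sum_{k=1}^\infty h_{\mu_k}(x_k)^2\le\frac{2LR^2}{b}\big(J(\mu_1)-J^*\big). \tag{5}
$$

*In particular $h_{\mu_k}(x_k)\to0$, so $|h_{\mu_k}(x_k)|<LR^2/b$ for all large $k$. For every $n\ge1$,*

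$$
\min_{1\le k\le n}|h_{\mu_k}(x_k)|\le\frac1{\sqrt n}\left(\frac{2LR^2}{b}\big(J(\mu_1)-J^*\big)\right)^{1/2}. \tag{6}
$$

*Proof.* For $k\ge1$, the set $\operatorname{conv}(A_{k+1})$ contains the segment from $\mu_k$ to $b\delta_{x_k}$. Lemma 1 therefore gives

$$
g_k^2\le2Lb\,\big(J(\mu_k)-J(\mu_{k+1})\big).
$$

So $J(\mu_k)$ is non-increasing, and it converges because it is at least $J^*$. Summing over $k$ gives (5), as $R=b$. The smallest of the first $n$ terms in (5) is at most their average, which gives (6). ∎

We note two implications.

(a) Full correction enters only through the comparison of $\mu_{k+1}$ with one point of the segment. Theorem 1 thus also holds for exact line search, and for the explicit step size $1-e^{-g_k/(Lb)}$.

(b) The OHCA objective (1) takes values in $[0,1]$ and satisfies the hypotheses with $L=b+1$ (Lemma 3). For that problem, $\min_{1\le k\le n}g_k\le\sqrt{2b(b+1)/n}$.

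## 5. Can the Guarantee Be Improved?

Nothing in this section is needed for Theorem 1. We take $b=1$ and write $\mu_y:=\mu(\{y\})$.

The first example shows that the clause $\sum_k|h_{\mu_k}(x_k)|<\infty$ in [14, Theorem 2] has to be dropped. It transfers to measures the standard example of the squared norm on a simplex [2, 7].

**Example 1 (Absolute Summability Fails).** Let

$$
J(\mu)=\frac12\sum_y\mu_y^2,\qquad\text{so that}\qquad h_\mu(x)=\mu_x-\sum_y\mu_y^2 .
$$

This functional is non-negative, convex, von Mises differentiable and $3$-smooth (Lemma 2 with $\varepsilon=1$ and $c=0$). Take $\mu_0$ non-atomic, $A_0=\emptyset$, and distinct points $x_0,x_1,\dots$. For $k\ge1$, the iterate $\mu_k$ is uniform on $x_0,\dots,x_{k-1}$. Its influence function is $0$ at those points and $-1/k$ elsewhere. Each $x_k$ is thus a global minimizer of $h_{\mu_k}$, and yet $\sum_k g_k=\sum_k1/k=\infty$.

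In fact, under the hypotheses of Theorem 1, square-summability is the only restriction on the non-negative sequence $\{g_k\}$.

**Theorem 2 (Converse).** *Let $0<\varepsilon\le1$, and let $\gamma_1,\gamma_2,\ldots\in[0,\varepsilon]$ satisfy $Q:=\sum_{k\ge1}\gamma_k^2<\infty$. There exist a convex, von Mises differentiable, $L$-smooth $J$ and a run of Algorithm 1 such that $g_k=\gamma_k$ for all $k\ge1$, with*

$$
L=1+4\varepsilon+Q/2,\qquad J(\mu_1)-J^*\le\varepsilon+Q/2.
$$

The proof is in Appendix A. Multiplying $J$ by a constant shows that every non-negative square-summable sequence occurs.

To test the constant, take $\gamma_1=\dots=\gamma_n=\varepsilon=n^{-2/3}$ and $\gamma_k=0$ for $k>n$. Then $Q=n^{-1/3}$, and

$$
\frac{n\min_{1\le k\le n}g_k^2}{L\,(J(\mu_1)-J^*)}\ge\frac{Q}{(1+4\varepsilon+Q/2)(\varepsilon+Q/2)}\longrightarrow2\qquad(n\to\infty).
$$

So the factor $2$ in (5) and (6) cannot be replaced by a smaller constant, even for convex $J$.

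The last example shows that (2) does not hold with the coefficient that would yield this factor.

**Example 2 (The Bound (2) Fails for $\kappa=L/(2b)$).** Fix distinct $p,q\in\mathcal X$. Let $f=\mathbb I_{\{p\}}-\mathbb I_{\{q\}}$ and $m=\int f\,\mathrm d\mu$. Put $J(\mu)=F(m)$, where $F(0)=0$ and $F'(m)$ is the projection of $m$ onto $[-\frac14,\frac14]$.

Then $h_\mu(x)=F'(m)(f(x)-m)$, which is $\frac32$-Lipschitz in $m$. Since $m$ is $2$-Lipschitz in $\mu$, the functional is $3$-smooth. For $\mu=\frac12\delta_p+\frac12\delta_q$ and $\nu=\frac58\delta_p+\frac38\delta_q$, however,

$$
J(\nu)-J(\mu)-J'_\mu(\nu-\mu)=\tfrac1{32}=2\|\nu-\mu\|^2>\tfrac32\|\nu-\mu\|^2 .
$$

## 6. Concluding Remarks

The convergence of fc-FW follows from the definition of the influence function and a single use of $L$-smoothness along an exponential path. The resulting constant is the best possible.

As in [14, 15], the theorem controls the influence function only at the selected points, so it does not imply $J(\mu_k)\to J^*$. The examples of Section 5 have influence functions that are discontinuous in $x$, and they are not OHCA objectives. We have not determined how far the spatial regularity of (1) improves on (6).

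## Appendix A. Proof of Theorem 2

Let $b=1$ and $\psi(w):=\int_0^w\min\{u,\varepsilon\}\,\mathrm du$. For a bounded Borel function $c$, define

$$
J(\mu)=\sum_y\psi(\mu_y)+\int c\,\mathrm d\mu. \tag{7}
$$

Choose distinct points $x_0,x_1,\dots$, and take $\mu_0=\delta_{x_0}$ and $A_0=\emptyset$. The function $c$ vanishes off these points. We choose its values $c_i=c(x_i)$ recursively, starting with $c_0=0$.

Given $c_0,\dots,c_{k-1}$, the functional is determined on $\operatorname{conv}(A_k)$. Let $\mu_k=\sum_{i<k}w_{k,i}\delta_{x_i}$ minimize it there. By the Karush-Kuhn-Tucker conditions, there is a $\lambda_k$ with $\psi'(w_{k,i})+c_i\ge\lambda_k$, and equality holds whenever $w_{k,i}>0$. Hence

$$
\min\{w_{k,i},\varepsilon\}=(\lambda_k-c_i)_+,\qquad0\le i<k. \tag{8}
$$

Set $c_k:=\lambda_k-\gamma_k$. Since $w_{1,0}=1$, we have $\lambda_1=\varepsilon$. With $\lambda_0:=\gamma_0:=\varepsilon$, the identity $c_i=\lambda_i-\gamma_i$ holds for all $i\ge0$.

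We must check that $c$ is bounded. First, $\lambda_{k+1}\le\lambda_k$ for $k\ge1$. Otherwise, by (8), every positive weight of $\mu_k$ would be strictly larger in $\mu_{k+1}$, although both measures have mass one.

Next, let $k\ge1$ and $\lambda_{k+1}<\lambda<\lambda_k$. For $0\le i\le k$,

$$
\lambda_{k+1}-c_i<\lambda-c_i<\lambda_i-c_i=\gamma_i\le\varepsilon,
$$

so (8) gives $w_{k+1,i}=(\lambda_{k+1}-c_i)_+\le(\lambda-c_i)_+$. Summing over $i$, we obtain

$$
1\le\sum_{i\ge0}(\lambda-c_i)\,\mathbb I\{0<\lambda-c_i<\gamma_i\}.
$$

This holds for almost every $\lambda\in(\lambda_n,\lambda_1)$, and integrating over that interval gives

$$
\varepsilon-\lambda_n\le\frac12\sum_{i\ge0}\gamma_i^2=\frac{\varepsilon^2+Q}{2}.
$$

Therefore $-(\varepsilon^2+Q)/2\le c\le\varepsilon$ on $\mathcal X$.

Lemma 2 now gives convexity, von Mises differentiability and $L$-smoothness with the stated $L$. It also gives

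$$
h_{\mu_k}(x_k)=c_k-\sum_{i<k}w_{k,i}\big(\psi'(w_{k,i})+c_i\big)=c_k-\lambda_k=-\gamma_k.
$$

Finally, $J(\mu_1)=\psi(1)=\varepsilon-\varepsilon^2/2$ and $J^*\ge\inf c\ge-(\varepsilon^2+Q)/2$. Thus $J(\mu_1)-J^*\le\varepsilon+Q/2$. ∎

## Appendix B. Smoothness

**Lemma 2 (Smoothness of the Test Functionals).** *The functional (7) is convex and von Mises differentiable, with*

$$
h_\mu(x)=\psi'(\mu_x)+c(x)-\sum_y\mu_y\psi'(\mu_y)-\int c\,\mathrm d\mu. \tag{9}
$$

*It is $L$-smooth for $L=1+2\varepsilon+\sup c-\inf c$.*

*Proof.* Convexity follows from that of $\psi$. Put $\phi_\mu(x)=\psi'(\mu_x)+c(x)$. Since $\psi'$ is $1$-Lipschitz and $\psi'(0)=0$,

$$
\Big|J(\mu+t(\nu-\mu))-J(\mu)-t\int\phi_\mu\,\mathrm d(\nu-\mu)\Big|\le\frac{t^2}2\sum_y(\nu_y-\mu_y)^2\le t^2 .
$$

This proves differentiability and (9).

Now replace $\mu$ by $\nu$ in (9). The first term changes by at most $\|\mu-\nu\|$. The map $w\mapsto w\psi'(w)$ is non-decreasing and $2\varepsilon$-Lipschitz, and both $\sum_y(\mu_y-\nu_y)_+$ and $\sum_y(\nu_y-\mu_y)_+$ are at most $\|\mu-\nu\|$. So the sum changes by at most $2\varepsilon\|\mu-\nu\|$. The positive and negative parts of $\mu-\nu$ each have mass $\|\mu-\nu\|$, so the integral changes by at most $(\sup c-\inf c)\|\mu-\nu\|$. ∎

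The next lemma refines the computation in [14, Appendix B], where the constant is $2b+1$.

**Lemma 3 (Smoothness of the OHCA Objective).** *For every $b>0$, the functional (1) is continuous on segments and $(b+1)$-smooth.*

*Proof.* Dominated convergence gives continuity on segments and permits differentiation under the integral. With $m=\mu(B(y,t))$ and $a=b\,\mathbb I\{x\in B(y,t)\}$, this yields

$$
h_\mu(x)=\int\eta(\mathrm dy)\int_0^\infty(m-a)e^{-m}\,\mathrm d\beta(t).
$$

For $m\in[0,b]$ and $a\in\{0,b\}$, the $m$-derivative $(1+a-m)e^{-m}$ of the integrand has absolute value at most $b+1$. Replacing $\mu$ by $\nu$ changes $m$ by at most $\|\mu-\nu\|$, and $\eta\otimes\mathrm d\beta$ has mass at most one. This gives (4) with $L=b+1$. ∎
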